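\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\xin}{x_{\mathrm{in}}}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}

\title{A short proof of the error estimate for consensus-based optimization with an approximated gradient step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the convergence theorem of Wei, Wu and Bian for consensus-based optimization with an extra forward-difference gradient step. First, we dominate all differences between particles by one sequence that is independent of the initial data. This yields exponential consensus, a common limit and a pathwise bound on the distance traveled. Second, we obtain the error estimate at the limit from the event that all particles start in one small ball. If the minimizer lies in the support of the initial law, the error is less than $1/\beta$, which improves the rate $\mathcal{O}(\log\beta/\beta)$ and needs no smoothness. The proof uses no martingales, no evolution estimate for $\e^{-\beta f}$ and no Laplace asymptotics. Finally, we give a short proof of the accompanying iteration complexity bound.
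\end{abstract}

\section{Introduction}

Global minimization of a nonconvex function from its values alone is often attempted with a population of interacting particles. In consensus-based optimization (CBO), introduced by Pinnau et al.\ \cite{PTTM} and adapted to high dimensions by Carrillo et al.\ \cite{CJLZ}, the particles drift toward a weighted average of their positions and are perturbed by noise. A parameter $\beta>0$ determines how strongly the weights favor small objective values.

Much of the theory concerns the mean-field limit, see for example \cite{FKR}. Ha, Jin and Kim \cite{HJK} analyze a time-discrete scheme with finitely many particles and common noise. They construct the limit of the particles with Doob's martingale convergence theorem, estimate the evolution of the average of $\e^{-\beta f}$ over the particles, and conclude by Laplace's method. Their Appendix~A gives a variant without Laplace's principle, also for $C^2$ objectives. Ko et al.\ \cite{KHJK} extend the consensus analysis to random batches and heterogeneous noise. The recent analysis of Herty, Huang and Kouhkouh \cite{HHK} in Hilbert spaces follows the same three steps as \cite{HJK}.

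In this paper, the problem is
\begin{equation}\label{problem}
\min_{x\in\R^d}f(x),
\end{equation}
where $f:\R^d\to\R_+$ is Lipschitz continuous and may be nonsmooth and nonconvex. For this problem, Wei, Wu and Bian \cite{WWB} add a forward-difference gradient step to the scheme of \cite{HJK} and call the result the extra-step CBO (ESCBO) algorithm. Their main theorem \cite[Theorems 4.6 and 5.1]{WWB} says that the particles have a common almost sure limit $x_\infty$ and that, under a condition on the parameters and the initial law,
\[
|\essinf f(x_\infty)-\min f|\le E(\beta),\qquad \lim_{\beta\to\infty}E(\beta)=0.
\]
Their proof also consists of the three steps above.

Our starting point is that an upper bound on an essential infimum requires only one event of positive probability. If all particles start close to one point, the consensus terms hardly move them. Only the gradient steps remain, and the condition in \cite{WWB} makes their total effect on $f$ smaller than $1/\beta$.

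\medskip\noindent\textbf{Contributions.} No result of \cite{WWB}, or of any other paper on CBO, is used in the proofs.
\begin{itemize}
\item We prove the main theorem of \cite{WWB} with its original condition and constants (Theorems \ref{th-limit} and \ref{th-main}). The proof rests on one comparison sequence and one event. It also avoids an intermediate estimate of \cite{WWB} that fails in general (Remark \ref{re-gap}).
\item The same argument gives more. Consensus holds for $(1-\lambda)^2+\delta^2<1$, where \cite{WWB} requires $(1-\lambda)^2+\delta^2<1/2$. The rate in \cite[Theorem 5.3]{WWB} loses its logarithm, its dimension factor and its smoothness assumption (Corollary \ref{co-rate}).
\item We reprove the complexity theorem of \cite[Section 6]{WWB}, with an explicit threshold for $\beta$ (Theorem \ref{th-complexity}). This part is not needed for the main theorem.
\end{itemize}

Several ingredients come from earlier work. The cancellation of the weighted average in the difference of two particles is taken from \cite{HJK}, and without the gradient step our comparison sequence reduces to the product formula there. Increments are bounded by coordinatewise diameters in \cite{KHJK}. Summing a random series by monotone convergence is standard, and is applied to the drift term in \cite{HHK}. The closest precedent we know for our event is in Byeon, Ha and Won \cite{BHW}, who use a favorable initial sample for a different algorithm whose best objective value never increases. The ESCBO algorithm has no such monotonicity, and the pathwise bound \eqref{travel} takes its place.

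Section \ref{sec2} collects elementary tools and Section \ref{sec3} recalls the algorithm. Sections \ref{sec4} and \ref{sec5} prove the main theorem. Section \ref{sec6} treats the iteration complexity.

\section{Preliminaries}\label{sec2}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $\mathcal{B}_r(z)$ for the closed ball with center $z$ and radius $r$, $e_l$ for the $l$-th coordinate vector, $\odot$ for the componentwise product, and $[N]=\{1,\dots,N\}$. A scalar added to a vector is added to each component. For a random vector $V$, let $\|V\|_{L^2}=(\E\|V\|^2)^{1/2}$ and $\Var(V)=\E\|V-\E V\|^2$. The support $\supp\rho$ of a probability measure $\rho$ on $\R^d$ consists of the points $z$ with $\rho(\mathcal{B}_r(z))>0$ for all $r>0$. It has full measure. Finally, $\log^+t=\max\{\log t,0\}$.

\subsection{Probabilistic tools}
Besides the triangle inequality in $L^2$ and $\E\|V\|\le\|V\|_{L^2}$, we need two facts. For nonnegative random variables $Z_k$, monotone convergence gives
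\begin{equation}\label{sum}
\sum_k\E Z_k<\infty\quad\Longrightarrow\quad\sum_kZ_k<\infty\quad\text{almost surely (a.s.).}
\end{equation}
If $\eta$ is independent of $V$ and its components have mean $0$ and variance $\delta^2$, then $\E[(c\pm\eta_l)^2V_l^2]=(c^2+\delta^2)\E V_l^2$ for $c\in\R$. Summing over $l$ gives
\begin{equation}\label{iso}
\|(c\pm\eta)\odot V\|_{L^2}=\sqrt{c^2+\delta^2}\,\|V\|_{L^2}.
\end{equation}

\subsection{Gradient estimation}
For $\sigma>0$, the forward-difference gradient $g$ has components $g_l(x)=(f(x+\sigma e_l)-f(x))/\sigma$. If $f$ is $L_f$-Lipschitz, then $|g_l|\le L_f$ and $g_l$ is $(2L_f/\sigma)$-Lipschitz. With the constants $M_g=\sqrt d\,L_f$ and $L_g=2\sqrt d\,L_f/\sigma$ of \cite{WWB}, it follows that
\begin{equation}\label{g}
\|g(x)\|\le M_g,\qquad |g_l(x)-g_l(y)|\le\frac{L_g}{\sqrt d}\,\|x-y\|.
\end{equation}

\section{The ESCBO algorithm}\label{sec3}

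Fix $\beta,\lambda,\sigma>0$, $\delta\ge0$ and deterministic step sizes $\alpha_k\ge0$. From initial points $x^{1,0},\dots,x^{N,0}\in\R^d$, the algorithm of \cite{WWB} computes
\begin{equation}\label{alg}
x^{i,k+1}=x^{i,k}-(\lambda+\eta^k)\odot(x^{i,k}-\bar x^{\star,k})-\alpha_kg(x^{i,k}),
\qquad
\bar x^{\star,k}=\frac{\sum_{j=1}^Nx^{j,k}\e^{-\beta f(x^{j,k})}}{\sum_{j=1}^N\e^{-\beta f(x^{j,k})}}.
\end{equation}
The variables $\eta^k_l\sim\mathcal N(0,\delta^2)$, $k\ge0$, $l\in[d]$, are independent of each other and of the initial points. All particles share the same $\eta^k$. We set
\[
\theta=\sqrt{(1-\lambda)^2+\delta^2},\qquad A=\sum_{k=0}^\infty\alpha_k,\qquad D=\max_{i,j\in[N]}\|x^{i,0}-x^{j,0}\|.
\]

\begin{assumption}\label{a1}
Problem \eqref{problem} has a global minimizer $x^*$. We write $f^*=f(x^*)$.
\end{assumption}
\begin{assumption}\label{a2}
The function $f$ is $L_f$-Lipschitz, with $L_f>0$.
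\end{assumption}
\begin{assumption}\label{a3}
$\theta<1$ and $A<\infty$.
\end{assumption}
\begin{assumption}\label{a4}
The initial points are independent copies of a random vector $\xin$ with an absolutely continuous law $\rho$.
\end{assumption}

These are Assumptions 1--4 of \cite{WWB}, except that \cite{WWB} also requires $x^*$ to be unique and $\theta^2<1/2$.

\section{Global consensus analysis}\label{sec4}

\subsection{Emergence of global consensus}
Define nonnegative random vectors $v^k\in\R^d$ by
\begin{equation}\label{v}
v^0_l=1,\qquad v^{k+1}_l=|1-\lambda-\eta^k_l|\,v^k_l+\frac{\alpha_kL_g}{\sqrt d}\,\|v^k\|,\qquad l\in[d].
\end{equation}
Since $v^k$ is a function of $\eta^0,\dots,\eta^{k-1}$, it is independent of $\eta^k$ and of the initial points.

\begin{lemma}\label{le-v}
Under Assumption \ref{a2}, for all $i,j\in[N]$, $l\in[d]$ and $k\ge0$,
\begin{equation}\label{dom}
|x^{i,k}_l-x^{j,k}_l|\le Dv^k_l.
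\end{equation}
If $\alpha_k\to0$, then $\sum_k\tau^{-k}\|v^k\|_{L^2}<\infty$ for every $\tau>\theta$.
\end{lemma}

\begin{proof}
Subtracting the updates \eqref{alg} of two particles gives
\[
x^{i,k+1}_l-x^{j,k+1}_l=(1-\lambda-\eta^k_l)(x^{i,k}_l-x^{j,k}_l)-\alpha_k\bigl(g_l(x^{i,k})-g_l(x^{j,k})\bigr).
\]
Hence \eqref{dom}, which holds at $k=0$, follows by induction from \eqref{g} and \eqref{v}. By \eqref{iso} and the triangle inequality,
\[
\|v^{k+1}\|_{L^2}\le(\theta+\alpha_kL_g)\|v^k\|_{L^2}.
\]
As $(\theta+\alpha_kL_g)/\tau\to\theta/\tau<1$, the terms of the series eventually decay geometrically.
\end{proof}

Both forms of exponential consensus in \cite[Theorems 4.1 and 4.3]{WWB} follow at once.

\begin{theorem}\label{th-consensus}
Let Assumption \ref{a2} hold, $\alpha_k\to0$ and $\theta<\tau<1$. Then $\tau^{-k}\max_{i,j}\|x^{i,k}-x^{j,k}\|\to0$ a.s. If $\E D^2<\infty$, the convergence also holds in $L^2$.
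\end{theorem}

\begin{proof}
By \eqref{dom}, the quantity is at most $D\tau^{-k}\|v^k\|$. By Lemma \ref{le-v} and \eqref{sum}, $\tau^{-k}\|v^k\|$ tends to zero in $L^2$ and a.s., and it is independent of $D$.
\end{proof}

\subsection{Emergence of the consensus point}
The same sequence bounds the length of every trajectory.

\begin{theorem}\label{th-limit}
Under Assumptions \ref{a2} and \ref{a3}, all particles converge a.s.\ to one random vector $x_\infty$. Moreover, there is an a.s.\ finite random variable $S\ge0$, independent of the initial points, such that
\begin{equation}\label{travel}
\|x_\infty-x^{i,0}\|\le SD+M_gA\quad\text{a.s.},\qquad i\in[N].
\end{equation}
\end{theorem}

\begin{proof}
Let $S=\sum_k\|(\lambda+\eta^k)\odot v^k\|$, which is a function of the noise alone. By \eqref{iso} and Lemma \ref{le-v} with $\tau=1$,
\[
\E S\le\sqrt{\lambda^2+\delta^2}\sum_k\|v^k\|_{L^2}<\infty,
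\]
so $S$ is a.s.\ finite. Since $\bar x^{\star,k}$ is a convex combination of the particles, \eqref{dom} gives $|x^{i,k}_l-\bar x^{\star,k}_l|\le Dv^k_l$. Thus, by \eqref{alg} and \eqref{g},
\[
\sum_k\|x^{i,k+1}-x^{i,k}\|\le SD+M_gA.
\]
Each particle therefore converges a.s., to a limit within this distance of its initial point. The limits coincide by Theorem \ref{th-consensus}.
\end{proof}

\section{Almost sure convergence}\label{sec5}

\subsection{Error estimate at the consensus point}
Let $f_\rho=\inf_{z\in\supp\rho}f(z)$, so that $f_\rho\ge f^*$. We begin with a bound that needs no condition on $\beta$.

\begin{proposition}\label{pr-ball}
Under Assumptions \ref{a2}--\ref{a4}, for every $\beta>0$,
\[
\essinf f(x_\infty)\le f_\rho+L_fM_gA.
\]
\end{proposition}

\begin{proof}
Fix $t<\infty$ with $\mathbb P(S\le t)>0$. For $z\in\supp\rho$ and $r>0$, the event
\[
\{S\le t\}\cap\{x^{i,0}\in\mathcal B_r(z)\text{ for all }i\in[N]\}
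\]
has probability $\mathbb P(S\le t)\,\rho(\mathcal B_r(z))^N>0$ by independence. On this event $D\le2r$, so \eqref{travel} gives $\|x_\infty-z\|\le(1+2t)r+M_gA$. Consequently,
\[
\essinf f(x_\infty)\le f(z)+L_f(1+2t)r+L_fM_gA.
\]
Let $r\to0$ and take the infimum over $z$.
\end{proof}

We now deduce \cite[Theorem 5.1]{WWB}. Its hypothesis involves the constant
\[
C_3=\sum_{n=0}^\infty\Biggl((\lambda+\delta)\sqrt{2\Var(\xin)\prod_{m=0}^{n-1}C_{1,m}}+\alpha_nM_g\Biggr),\qquad C_{1,m}=2(\theta^2+\alpha_m^2L_g^2),
\]
which does not depend on $\beta$. We only need the inequalities $C_3\ge M_gA$ and $C_3>0$. The second comes from the term $n=0$, because an absolutely continuous law has positive variance.

\begin{theorem}\label{th-main}
Let Assumptions \ref{a1}--\ref{a4} hold, and suppose that for some $\epsilon\in(0,1)$,
\begin{equation}\label{cond}
(1-\epsilon)\,\E\bigl[\e^{-\beta f(\xin)}\bigr]\ge\beta L_fC_3\,\e^{-\beta f^*}.
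\end{equation}
Then
\[
|\essinf f(x_\infty)-f^*|\le E(\beta)\qquad\text{and}\qquad\lim_{\beta\to\infty}E(\beta)=0,
\]
where $E=\min\{E_1,E_2\}$ and
\[
E_1(\beta)=-\frac1\beta\log\E\bigl[\e^{-\beta f(\xin)}\bigr]-f^*-\frac{\log\epsilon}{\beta},\qquad
E_2(\beta)=\frac1\beta\Bigl(1-\epsilon+\log^+\frac{1-\epsilon}{\beta L_fC_3}\Bigr).
\]
\end{theorem}

\begin{proof}
Since $f(\xin)\ge f_\rho$ a.s., we have $\E[\e^{-\beta f(\xin)}]\le\e^{-\beta f_\rho}$. Hence \eqref{cond} implies
\begin{equation}\label{small}
\beta L_fM_gA\le\beta L_fC_3\le(1-\epsilon)\,\e^{-\beta(f_\rho-f^*)}\le1-\epsilon,
\end{equation}
and Proposition \ref{pr-ball} yields
\begin{equation}\label{sharp}
0\le\essinf f(x_\infty)-f^*\le f_\rho-f^*+\frac{1-\epsilon}{\beta}.
\end{equation}
The right-hand side is at most $E_1(\beta)$, because $f_\rho\le-\frac1\beta\log\E[\e^{-\beta f(\xin)}]$ and $1-\epsilon\le-\log\epsilon$. It is at most $E_2(\beta)$ by the middle inequality of \eqref{small}. Finally, $E_1$ and $E_2$ are nonnegative for all $\beta>0$, and $E_2(\beta)\to0$.
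\end{proof}

\begin{remark}
The function $E_1$ is the error function constructed in \cite{WWB}, so Theorem \ref{th-main} contains that explicit bound. Since $E_1\ge f_\rho-f^*$, it can tend to zero only if $f_\rho=f^*$. This condition is implicit in the use of Laplace's principle in \cite{WWB}. We include $E_2$ so that the theorem holds as stated there, with no added hypothesis.
\end{remark}

\begin{remark}\label{re-gap}
The proof in \cite{WWB} uses the estimate $\E\|x^{i,k}-\bar x^{\star,k}\|^2\le2\Var(\xin)\prod_{m<k}C_{1,m}$ of \cite[Corollary 4.2]{WWB}, whose derivation exchanges a maximum and an expectation. The estimate can fail at $k=0$. Take $d=1$, $f(x)=|x|$ and $\xin$ uniform on $[0,1]$. As $\beta\to\infty$, the left-hand side tends to $\E(x^{i,0}-\min_jx^{j,0})^2=\frac13-\frac1{N+2}$, which exceeds $2\Var(\xin)=\frac16$ for $N\ge5$. Theorem \ref{th-main} shows that the theorem of \cite{WWB} is nevertheless true with the same $C_3$, which is independent of $N$.
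\end{remark}

\subsection{Convergence rate}
In \cite[Theorem 5.3]{WWB}, the error is bounded by $\frac{d\log\beta}{2\beta}+\mathcal O(\frac1\beta)$. It is assumed there, in addition, that $f$ is $C^2$ with $\nabla^2f(x^*)$ positive definite, and that $\rho$ has a compactly supported density which is continuous and positive at $x^*$. The last property implies $x^*\in\supp\rho$, and this alone gives a better bound.

\begin{corollary}\label{co-rate}
In the setting of Theorem \ref{th-main}, if $x^*\in\supp\rho$, then
\[
|\essinf f(x_\infty)-f^*|\le\frac{1-\epsilon}{\beta}.
\]
\end{corollary}

\begin{proof}
In this case $f_\rho=f^*$ in \eqref{sharp}.
\end{proof}

\begin{remark}
By \eqref{small}, condition \eqref{cond} holds only for a bounded range of $\beta$ when the other data are fixed. The same observation is made for the scheme without gradient step in \cite[Remark 3.1]{HJK}, see also \cite{FKR}. To let $\beta\to\infty$ under \eqref{cond}, one must shrink the initial variance and the step sizes. Corollary \ref{co-rate} holds uniformly over all such choices with $x^*\in\supp\rho$.
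\end{remark}

\section{Iterate convergence in expectation}\label{sec6}

Identity \eqref{iso} also shortens the complexity analysis of \cite{WWB}. We keep its stopping index and its splitting of the particles into two groups, both of which go back to the approach of Fornasier, Klock and Riedl \cite{FKR}. One triangle inequality replaces the expansion of the mean square error.

\begin{assumption}\label{a5}
There are $f_\infty,R_0,\mu,\nu>0$ such that $\mu\|x-x^*\|\le(f(x)-f^*)^\nu$ on $\mathcal B_{R_0}(x^*)$, and $f(x)-f^*>f_\infty$ outside this ball.
\end{assumption}

Let $W_k=\frac1N\sum_i\|x^{i,k}-x^*\|^2$, $w_k=\sqrt{\E W_k}$, $s=\sqrt{\lambda^2+\delta^2}$ and $a=2\lambda-2s^2$. Suppose that $a>0$ and fix $\xi\in(0,1)$. In this notation, the constants of \cite{WWB} are
\[
\gamma=1-(1-\xi)a,\qquad
\kappa=\min\Biggl\{\frac{\xi a}{4(2s^2+s+1)},\sqrt{\frac{\xi a}{4(1+s^2)}}\Biggr\}.
\]
Both lie in $(0,1)$, since $a\le1/2$. For $0<\varepsilon<\E W_0<\infty$, set
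\begin{gather*}
q(w)=\tfrac12\min\bigl\{f_\infty,(\mu\kappa w/\sqrt2)^{1/\nu}\bigr\},\qquad
K_\varepsilon=\bigl\lceil\log_{1/\gamma}(\E W_0/\varepsilon)\bigr\rceil,\\
K=\inf\bigl\{k\ge0:\ w_k^2\le\varepsilon\ \text{ or }\ \|\bar x^{\star,k}-x^*\|_{L^2}>\kappa w_k\bigr\}.
\end{gather*}

\begin{theorem}\label{th-complexity}
In this setting, let Assumptions \ref{a1}, \ref{a2} and \ref{a5} hold, and let $\alpha_kM_g\le\kappa\sqrt\varepsilon$ for $k<K$. Then $K\le K_\varepsilon$, and $\E W_k<\gamma^k\E W_0$ for $1\le k\le K$. If moreover
\begin{equation}\label{good}
\min_{i\in[N]}f(x^{i,K})-f^*\le q(w_K)\quad\text{a.s.}
\end{equation}
and $\beta>\beta_0:=\log(4N/\kappa)/q(\sqrt\varepsilon)$, then $\E W_K\le\varepsilon$.
\end{theorem}

The hypothesis in \cite{WWB} is that at time $K$ some particle lies in a ball around $x^*$ on which $f-f^*\le q(w_K)$. It is used there under an expectation, so we read it as holding almost surely. It then implies \eqref{good}.

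\begin{proof}
By \eqref{alg},
\[
x^{i,k+1}-x^*=(1-\lambda-\eta^k)\odot(x^{i,k}-x^*)+(\lambda+\eta^k)\odot(\bar x^{\star,k}-x^*)-\alpha_kg(x^{i,k}).
\]
For $k<K$, identity \eqref{iso} and the triangle inequality for the norm $(\frac1N\sum_i\|V^i\|_{L^2}^2)^{1/2}$ give $w_{k+1}\le(\theta+(1+s)\kappa)w_k$. Since $\theta^2=1-a-s^2<1-a$,
\[
(\theta+(1+s)\kappa)^2<1-a+2(1+s)\kappa+2(1+s^2)\kappa^2\le1-a+\frac{\xi a}2+\frac{\xi a}2=\gamma.
\]
This proves the decay. It also gives $K\le K_\varepsilon$, because $\gamma^{K_\varepsilon}\E W_0\le\varepsilon$.

Now assume \eqref{good} and $\beta>\beta_0$, and suppose that $w_K^2>\varepsilon$. By Assumption \ref{a5}, a particle with $f(x^{i,K})-f^*\le2q(w_K)$ lies within $\kappa w_K/\sqrt2$ of $x^*$. By \eqref{good}, every other particle has weight at most $\e^{-\beta q(w_K)}\le\kappa/(4N)$ in $\bar x^{\star,K}$. Hence, a.s.,
\[
\|\bar x^{\star,K}-x^*\|\le\frac{\kappa w_K}{\sqrt2}+\frac{\kappa}{4N}\sum_{i=1}^N\|x^{i,K}-x^*\|\le\frac{\kappa w_K}{\sqrt2}+\frac\kappa4\sqrt{W_K}.
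\]
It follows that $\|\bar x^{\star,K}-x^*\|_{L^2}\le(\frac1{\sqrt2}+\frac14)\kappa w_K<\kappa w_K$. Neither condition in the definition of $K$ then holds at time $K$, a contradiction.
\end{proof}

\section{Conclusion}

In this paper, the convergence theorem of \cite{WWB} is derived from the pathwise bound $\|x_\infty-x^{i,0}\|\le SD+M_gA$, in which $S$ is independent of the initial points. The argument enlarges the parameter range for consensus, and gives the error bound $(1-\epsilon)/\beta$ for Lipschitz objectives whose minimizer lies in the support of the initial law. Sections \ref{sec4} and \ref{sec5} use only that $\bar x^{\star,k}$ is a convex combination of the particles. This reflects the fact that an essential infimum describes the most favorable runs of the algorithm. A guarantee for typical runs is a separate question.

\end{document}
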